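# Tight Bounds for High-Probability Hausdorff Sketches in Vector Set Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector set search compares a query set with stored sets of high-dimensional vectors. The BioVSS algorithm of Li et al. does this under the Hausdorff distance, with a logarithmic number of hash values for every stored vector. We determine how far this storage can be reduced. A stored set has at most $m$ Euclidean vectors and a query has at most $q$, where $2\le q\le m$. A randomized sketch of the stored set must distinguish distance at most $r$ from distance above $cr$ with error probability $\delta$. For $\delta\le\min\{1/16,1/m\}$, and for $c>1$ bounded away from $\sqrt5$ and $1+\sqrt2$, the optimal size over all dimensions is
$$\Theta\Big(\Big(1+\frac{N}{(c-1)^2}\Big)\log\frac1\delta\Big)\ \text{bits},\qquad 
N=\begin{cases}m,&c<\sqrt5,\\ \min\{m,q^2\},&\sqrt5<c<1+\sqrt2,\\ q,&c>1+\sqrt2.\end{cases}$$
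Thus one code per vector is optimal below ratio $\sqrt5$, even for two-vector queries. Above $\sqrt5$ the size of the stored set eventually stops mattering, and at ratio $\sqrt q$ a whole set needs only $O(\log(1/\delta))$ bits. The radius is fixed in advance and shared randomness is not counted. Our decoder runs in polynomial time for fixed $c$, but is not efficient in the range where $c$ grows.

## 1. Introduction

A vector set database represents each entity by several vectors, and a search returns the sets closest to a query set. Li et al. [1] study this task under the Hausdorff distance. Their algorithm BioVSS replaces every vector by a binary code. Their algorithm BioVSS++ adds a Bloom filter whose length does not depend on the number of vectors in the set. We ask how many bits any such summary needs.

**Applications.** The answer bounds the memory of the filtering stage of a search. If $r$ is at least the $k$-th smallest distance to the query, a correct filter keeps the true top-$k$ sets and discards everything beyond $cr$. Set sizes can be very unequal: one dataset in [1] has sets of 2 to 1923 vectors. It is therefore natural to ask whether a small query needs a code for every stored vector.

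*Example 1: Let $V$ be a nonempty subset of the orthonormal vectors $e_1,e_2,\dots$, and let $Q=\{0,2e_i\}$. The Hausdorff distance is $1$ if $e_i\in V$ and $\sqrt5$ otherwise. Below ratio $\sqrt5$, a two-vector query can therefore test the presence of any stored vector.*

**Motivation.** Theorem 4 of [1] uses $O(\log(nqm/\delta))$ hash functions per vector for a database of $n$ sets. It assumes that every pairwise similarity between the query and a top-$k$ set exceeds every pairwise similarity between the query and any other set. Under that assumption, one vector from each set already decides the answer. We assume only a gap in the Hausdorff distance itself, and our lower bounds concern this problem.

**Challenges.** The first difficulty is that the distance has two directions. Discarding a stored vector can hide an outlier, and it can also remove the only neighbor of a query vector. The second is that close sets need not have equal cardinalities or a matching between their points. Describing even which points are present costs about one bit per point, which is too much when $c$ is large. The third arises in lower bounds: a query close to a stored set already reveals most of that set.

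**Contributions.** Our main result is the formula in the abstract (Theorem 12). It has the following parts.

- We give PruneCode, which attains the bound for bounded $c$ away from the two critical values. It shows that the threshold $\sqrt5$ in Example 1 is sharp (see Section 4).
- We give SoftNet, which uses $O(\log(1/\delta)+(q/c^2)\log(q/\delta))$ bits for $c\ge192$. It transmits a random net whose distribution varies smoothly with the stored set, and it can use far less than one bit per vector (see Section 5).
- We prove lower bounds for arbitrary randomized sketches. They match these sizes for $\delta\le\min\{1/16,1/m\}$ and $c$ away from the critical values (see Section 6).
- For $c<\sqrt5$ and $n\ge m$, we show that one logarithmic-length code per vector is optimal for range search even among indexes that encode the whole database jointly (see Corollary 13).

## 2. RELATED WORK

**Single-Vector Sketches.** Binary codes of length $O(\varepsilon^{-2}\log(1/\delta))$ decide a $(1+\varepsilon)$ distance gap [2, 3], and this length is optimal [4]. Molinaro, Woodruff and Yaroslavtsev [5] prove stronger direct sum theorems for solving many such instances at once. The information complexity method of Bar-Yossef et al. [6] gives $\Omega(q/c^2)$ bits for $c$-approximating $\ell_\infty^q$. This bound transfers to the Hausdorff distance by placing the coordinates far apart on a line. Our lower bounds use their method of conditioning, with large alphabets as in [4].

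**Vector Set Search.** Farach-Colton and Indyk [7] search under the Hausdorff distance by embedding it into $\ell_\infty$. DESSERT [8] and BioVSS [1] hash each vector. Recent lower bounds [9, 10] concern the dimension of single-vector embeddings for Chamfer similarity, which is a different objective and a more restricted representation.

For our problem, per-vector codes give $O(m\log(m/\delta))$ bits at any fixed ratio. Applying them to a net in the style of Gonzalez [11] gives $O(q\log(q/\delta))$ bits at any fixed ratio above $3$. We know of no earlier matching bounds in terms of $m$, $q$, $c$ and $\delta$.

**Geometric Summaries & Bloom Filters.** For one-vector queries, the problem is to estimate the furthest neighbor distance, where the threshold for small summaries is $\sqrt2$ [12, 13]. Lemma 1 is a $k$-center coreset argument in this tradition and serves only as a tool. Lemma 2 is related to the greedy ball coresets of Bădoiu and Clarkson [14]. Example 1 is an instance of approximate membership, whose classical lower bound is in [15]. Distance-sensitive filters without false negatives are studied in [16, 17].

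**Compression by Sampling.** Lemma 5 is a one-way form of the sampling protocol of Braverman and Rao [18], using the Poisson representation of Li and El Gamal [19]. Sampling uncovered points in rounds is familiar from scalable $k$-means++ [20]. Adding Rényi divergences over adaptive rounds is familiar from differential privacy [21]. What Section 5 adds is a sampling rule whose divergence is controlled by the Hausdorff distance.

## 3. DEFINITIONS & PRELIMINARIES

### 3.1 Problem Definition

We write $|x|$ for the Euclidean norm and $\log$ for the binary logarithm. A set is *$s$-separated* if its pairwise distances exceed $s$.

**Definition 1 (Hausdorff Distance).** For nonempty finite $V,Q\subset\mathbb R^D$, let
$$h(V,Q)=\max_{v\in V}\operatorname{dist}(v,Q),\qquad \mathit{Haus}(V,Q)=\max\{h(V,Q),h(Q,V)\}.$$

**Definition 2 (Vector Set Sketch).** Fix $2\le q\le m$, a ratio $c>1$, a radius $r>0$ and an error $0<\delta\le1/16$. An encoder maps a set $V$ of at most $m$ vectors to $B$ bits. A decoder receives these bits and a set $Q$ of at most $q$ vectors. The two share randomness that is independent of $V$ and $Q$. For every fixed pair $(V,Q)$, with probability at least $1-\delta$, the decoder must

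- accept if $\mathit{Haus}(V,Q)\le r$ (a *near* pair), and
- reject if $\mathit{Haus}(V,Q)>cr$ (a *far* pair).

Let $B^\star$ be the least $B$ that is achievable in every dimension $D$.

By scaling, $B^\star$ does not depend on $r$, so our algorithms take $r=1$. As in the abstract, $N$ equals $m$ for $c<\sqrt5$, equals $\min\{m,q^2\}$ for $\sqrt5<c<1+\sqrt2$, and equals $q$ for $c>1+\sqrt2$.

### 3.2 Variance of a Vector Set

Let $z_T$ be the mean of a finite set $T$, and let $\operatorname{Var}(T)$ be its mean squared distance from $z_T$. For every point $x$,
$$\frac1{|T|}\sum_{w\in T}|x-w|^2=|x-z_T|^2+\operatorname{Var}(T),\qquad 
\operatorname{Var}(T)=\frac1{|T|^2}\sum_{\{u,w\}\subset T}|u-w|^2. \tag{1}$$
In particular, a subset of a unit ball has variance at most $1$.

## 4. Proposed PruneCode

### 4.1 Overview Algorithm

PruneCode selects a subset $S\subseteq V$ and stores a binary code for each vector of $S$. It writes the ratio as $c=\gamma\lambda$. The factor $\gamma$ pays for pruning, and the factor $\lambda>1$ pays for hashing.

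The decoder tests the two directions at different thresholds. Every vector of $S$ must be within about $1$ of $Q$, while every vector of $Q$ need only be within about $\gamma$ of $S$.

### 4.2 Theoretical Analysis of Algorithm Correctness

We treat each direction, then the codes, and combine them in Theorem 4.

**Lemma 1.** *Let $\gamma>\sqrt5$. One can select $S_1\subseteq V$ such that $h(S_1,Q)\le1$ implies $h(V,Q)\le\gamma$ whenever $|Q|\le q$. If $q$ unit balls cover $V$, then $|S_1|=O(q^2)$. If also $\gamma>1+\sqrt2$, then $|S_1|=O_\gamma(q)$.*

*Proof.* If $\gamma>1+\sqrt2$, take a maximal $(\gamma-1)$-separated subset. The implication follows from the triangle inequality. By (1), any $t$ selected points in a unit ball satisfy $\frac12(\gamma-1)^2(1-1/t)\le1$. Since $(\gamma-1)^2>2$, this gives $t=O_\gamma(1)$.

Otherwise, scan $V$ in any order. Discard $v$ if some kept point lies within $6/5$ of it, or if $q+1$ kept points lie within $3/2$ of it. Keep it in all other cases.

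Suppose $h(S_1,Q)\le1$. A point discarded by the first rule is within $11/5$ of $Q$. For a point $v$ discarded by the second rule, two of the $q+1$ kept points lie within $1$ of the same $x\in Q$. This pair has variance above $9/25$. By (1), its midpoint $z$ satisfies
$$|x-z|^2\le1-\tfrac9{25}=(\tfrac45)^2,\qquad |v-z|^2\le\tfrac94-\tfrac9{25}<(\tfrac75)^2 .$$
Hence $|v-x|<11/5<\gamma$.

Among $t$ kept points, at most $qt$ pairs are within distance $3/2$. Their variance is therefore at least $\frac98(1-(2q+1)/t)$. If they lie in a unit ball, then $t\le9(2q+1)$. ∎

**Lemma 2.** *Let $\gamma>\sqrt5$. One can select $S_2\subseteq V$ such that $\operatorname{dist}(x,V)\le1$ implies $\operatorname{dist}(x,S_2)\le\gamma$ for every point $x$. If $q$ unit balls cover $V$, then $|S_2|=O_\gamma(q)$.*

*Proof.* Put $\kappa=\sqrt{\gamma^2-1}-1$, so that $\kappa>1$. Choose an integer $t=t(\gamma)$ with $\kappa^2\sum_{i=1}^t\frac{i}{i+1}>t+1$. Scan $V$, and discard $v$ exactly when some nonempty set $T$ of at most $t$ kept points satisfies
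$$(|v-z_T|+1)^2+\operatorname{Var}(T)\le\gamma^2. \tag{2}$$
If $v$ is discarded and $|x-v|\le1$, then (1) and (2) bound the mean of $|x-w|^2$ over $w\in T$ by $\gamma^2$. This proves the implication.

Suppose a unit ball contains kept points $w_1,\dots,w_{t+1}$, listed in scan order. Let $T_i=\{w_1,\dots,w_i\}$. Since (2) fails for $w_{i+1}$ and $T_i$, and $\operatorname{Var}(T_i)\le1$, we have $|w_{i+1}-z_{T_i}|>\kappa$. Adding the points one at a time in (1) gives
$$(t+1)\operatorname{Var}(T_{t+1})=\sum_{i=1}^t\frac{i}{i+1}\,|w_{i+1}-z_{T_i}|^2>t+1 .$$
This is impossible in a unit ball, so $|S_2|\le tq$. ∎

The codes are a binary form of the hash in [3].

**Lemma 3.** *Let $H(x)=\lfloor\langle g,x\rangle+b\rfloor\bmod2$, where $g$ is a standard Gaussian vector and $b$ is uniform in $[0,2)$. Then $\Pr[H(x)\ne H(y)]=\psi(|x-y|)$, where $\psi$ is increasing and has a positive continuous derivative on $(0,\infty)$.*

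*Proof.* Given $\langle g,x-y\rangle=u$, the probability is
$$\operatorname{dist}(u,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi ju)}{j^2}.$$
Averaging over $g$ gives $\psi(s)=\frac12-\frac4{\pi^2}\sum_{j\text{ odd}}j^{-2}e^{-\pi^2j^2s^2/2}$, which has the stated properties. ∎

**Theorem 4.** *For every $\xi\in(0,1]$:*

1. *If $c<\sqrt5$, then $B^\star=O(m(c-1)^{-2}\log(m/\delta))$.*
2. *If $c\ge\sqrt5+\xi$, then $B^\star=O_\xi(\min\{m,q^2\}\log(q/\delta))$.*
3. *If $c\ge1+\sqrt2+\xi$, then $B^\star=O_\xi(q\log(q/\delta))$.*

*Proof.* In case 1, take $S=V$, $\gamma=1$ and $\lambda=c$.

In cases 2 and 3, it suffices to treat the smallest allowed $c$. Take $\gamma=c-\xi/2$ and $\lambda=c/\gamma$. Apply Lemma 1 with all distances scaled by $\lambda$, apply Lemma 2 unscaled, and let $S=S_1\cup S_2$. If $S$ exceeds the size bounds of these lemmas, then $q$ unit balls cannot cover $V$. No query is then near, and the encoder sends a flag that causes rejection. In all remaining situations, for $|Q|\le q$,
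$$h(S,Q)\le\lambda\ \Rightarrow\ h(V,Q)\le c,\qquad h(Q,V)\le1\ \Rightarrow\ h(Q,S)\le\gamma. \tag{3}$$

Let $\Delta=\min\{\psi(\lambda)-\psi(1),\ \psi(\lambda\gamma)-\psi(\gamma)\}$. By Lemma 3, $\Delta=\Omega(\lambda-1)$. The encoder stores $L=O(\Delta^{-2}\log(q|S|_{\max}/\delta))$ independent hash bits for each point of $S$, where $|S|_{\max}$ is the size bound.

By Hoeffding's inequality, with probability at least $1-\delta$, the normalized Hamming distances estimate all values $\psi(|s-x|)$, $(s,x)\in S\times Q$, with error below $\Delta/2$. Assume this event. The decoder accepts when both of the following hold:

- every $s\in S$ has an $x\in Q$ with estimate at most $\psi(1)+\Delta/2$;
- every $x\in Q$ has an $s\in S$ with estimate at most $\psi(\gamma)+\Delta/2$.

A near pair is accepted, by $S\subseteq V$ and the second implication in (3). Conversely, acceptance gives $h(S,Q)\le\lambda$ and $h(Q,V)\le h(Q,S)\le\lambda\gamma=c$. The first implication in (3) then gives $\mathit{Haus}(V,Q)\le c$. ∎

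### 4.3 Performance Discussion

For fixed $c$, selection and decoding take polynomial time in the real-number model. However, PruneCode spends a full code on each selected vector, however large $c$ is. The next section removes this cost.

## 5. Enhancing the Sketch via Soft Nets

SoftNet draws a random set $Y$ that approximates the stored set after a projection. From the query alone, the decoder forms a reference distribution for $Y$. For a near pair, the two distributions have small divergence, so $Y$ is cheap to transmit. Throughout this section, $c\ge192$.

### 5.1 Sketch Construction

**Preprocessing.** The encoder takes a maximal $2$-separated subset $V_0\subseteq V$. If $|V_0|>q$, no query is near, and it sends a rejection flag. The decoder takes a maximal $6$-separated subset $Q_0\subseteq Q$.

Let $d=\lceil C\log(q/\delta)\rceil$, and let $\Pi$ be a shared $d\times D$ matrix with independent $N(0,1/d)$ entries. By the Johnson–Lindenstrauss lemma [22], for a large absolute constant $C$, the map $\Pi$ preserves all distances in $V_0\cup Q$ within a factor $2$ with probability at least $1-\delta/4$. We call such a $\Pi$ *good*. We also choose $C$ so that
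$$q(2/3)^d+dq\,e^{-d/2}\le\tfrac14. \tag{4}$$
Put
$$F=\frac{32\sqrt d}{c}\,\Pi,\qquad A=F(V_0),\qquad X=F(Q_0),\qquad \eta=\frac{448\sqrt d}{c}.$$
Let $\varphi_u$ be the density of $N(u,I_d)$. We use two standard facts: $\varphi_u$ has mass at most $e^{-d/2}$ outside distance $2\sqrt d$ from $u$, and $\int\varphi_v^2/\varphi_x=e^{|v-x|^2}$.

We now define the encoder's density $p$ and the decoder's reference density $\rho$.

**The case $\eta\ge1$.** List the points of $A$ in uniformly random order and add independent standard Gaussian noise to each. Let $p$ be the law of this list, conditioned on all noise vectors having norm at most $2\sqrt d$.

For $\rho$, choose a uniformly random nonempty subset of $F(Q)$, order it randomly, and add unconditioned noise. Both are densities on $\bigsqcup_{k\le q}(\mathbb R^d)^k$.

**The case $\eta<1$.** For a finite set $Y$, define
$$a_Y(u)=\min\Big\{1,\ \max\Big\{0,\ \frac{\operatorname{dist}(u,Y)}{\sqrt d}-2\Big\}\Big\},$$
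with $a_\emptyset\equiv1$. This weight measures how poorly $Y$ covers $u$, and it is $d^{-1/2}$-Lipschitz in $u$. With $\theta=\eta^2/d$, define the intensities
$$f_Y=\max_{v\in A}a_Y(v)^2\varphi_v,\qquad 
g_Y=\max_{x\in X}a_Y(x)^2\varphi_x+\theta\sum_{x\in X}\varphi_x .$$
Taking a maximum makes these intensities insensitive to the multiplicity of nearly equal points.

Start from $Y_0=\emptyset$. In round $t=1,\dots,d$, obtain $Y_t$ by adding to $Y_{t-1}$ a Poisson process of intensity $f_{Y_{t-1}}$. Let $p_0$ be the law of the whole history, and let $G$ be the event
$$\sum_{t=1}^d\sum_{v\in A}a_{Y_{t-1}}(v)^2\le12q\qquad\text{and}\qquad \mathit{Haus}(Y_d,A)\le3\sqrt d .$$
Let $p$ be $p_0$ conditioned on $G$. Let $\rho$ be the law of the history when $g$ replaces $f$, with no conditioning.

In both cases, a sample from $p$ determines a set $Y$ with $\mathit{Haus}(Y,A)\le3\sqrt d$.

### 5.2 Search Execution

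The encoder transmits a sample from $p$ by Lemma 5 below, with $\beta=2+214q\eta^2$ and $\epsilon=\delta/4$. If decoding fails, the decoder rejects. Otherwise it accepts exactly when $\mathit{Haus}(Y,F(Q))\le4\sqrt d$.

### 5.3 Theoretical Analysis of the Soft Net

**Lemma 5.** *Let the encoder know a probability density $p$ and the decoder a probability density $\rho$, with respect to a common $\sigma$-finite measure $\nu$. Let $\beta\ge0$ and $0<\epsilon\le1/4$. There is a protocol with $O(\beta+\log(1/\epsilon))$ bits in which the encoder draws a sample from $p$, and the decoder outputs a value or declares failure. It outputs a wrong value with probability at most $\epsilon$. If $\int p^2/\rho\,d\nu\le e^\beta$, it outputs the encoder's sample with probability at least $1-3\epsilon$.*

*Proof.* Share a Poisson process $\{(y_i,u_i)\}$ whose intensity is $\nu$ times Lebesgue measure on $(0,\infty)$. Put $\Lambda=e^\beta\epsilon^{-1}\ln(1/\epsilon)$, and give each point an independent uniform label of $\lceil\log(\Lambda/\epsilon)\rceil$ bits.

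The encoder chooses the index $i^*$ minimizing $u_i/p(y_i)$ and sends its label. By the mapping theorem for Poisson processes, $y_{i^*}$ has density $p$, and the minimum is exponential with mean $1$.

The decoder lists the points with $u_i\le\Lambda\rho(y_i)$. The expected length of this list is $\Lambda$. If exactly one listed point has the received label, the decoder outputs its value, and otherwise it declares failure. The probability that a listed point other than $i^*$ has that label is at most $\epsilon$.

The point $i^*$ is listed unless $u_{i^*}/p(y_{i^*})>\ln(1/\epsilon)$ or $p(y_{i^*})/\rho(y_{i^*})>e^\beta/\epsilon$. The first event has probability $\epsilon$. Under the integral bound, the second has probability at most $\epsilon$ by Markov's inequality. ∎

**Lemma 6.** *In the case $\eta<1$, we have $p_0(G)\ge1/2$.*

*Proof.* Say that $v\in A$ is *hit* in a round if a new point falls within $2\sqrt d$ of it. If its current weight is $a$, this ball has intensity at least $a^2/2$. So $v$ is hit with conditional probability at least $1-e^{-a^2/2}\ge a^2/3$.

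After its first hit, $v$ has weight zero. Therefore
$$\mathbb E\sum_t a_{Y_{t-1}}(v)^2\le3\sum_t\Pr[v\text{ is first hit in round }t]\le3 .$$
By Markov's inequality, the first condition in $G$ fails with probability at most $1/4$.

If $\operatorname{dist}(v,Y_d)>3\sqrt d$, then $v$ had weight $1$ in every round and was never hit. This has probability at most $(2/3)^d$. Also, $f_Y\le\sum_{v\in A}\varphi_v$, so the expected number of sampled points farther than $2\sqrt d$ from $A$ is at most $dq\,e^{-d/2}$. By (4), the second condition fails with probability at most $1/4$. ∎

**Lemma 7.** *Let $\eta<1$. Suppose there are a map $\pi:A\to X$ and an injection $\pi':X\to A$, each moving points by at most $\eta$. Then, for every finite $Y$,*
$$\int\frac{(f_Y-g_Y)^2}{g_Y}\le22\theta q+16\eta^2\sum_{v\in A}a_Y(v)^2. \tag{5}$$

*Proof.* Drop the subscript $Y$, write $a_u=a_Y(u)$, and let $g_0=\max_xa_x^2\varphi_x$. Let $\mathcal P$ consist of the pairs $(v,\pi(v))$ and $(\pi'(x),x)$. There are at most $2q$ pairs. Since $\pi'$ is injective, each $v$ occurs in at most two of them.

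At any location, $|f-g_0|\le|a_v^2\varphi_v-a_x^2\varphi_x|$ for some $(v,x)\in\mathcal P$. Indeed, if $f\ge g_0$, take the $v$ attaining $f$ and $x=\pi(v)$. Otherwise take the $x$ attaining $g_0$ and $v=\pi'(x)$.

Moreover, $g\ge(a_x^2+\theta)\varphi_x$ for every $x$, and $(g-g_0)^2/g\le g-g_0$. It follows that
$$\int\frac{(f-g)^2}{g}\le2\theta q+2\sum_{(v,x)\in\mathcal P}\int\frac{(a_v^2\varphi_v-a_x^2\varphi_x)^2}{(a_x^2+\theta)\varphi_x}.$$
The integral for one pair equals
$$\frac{(a_v^2-a_x^2)^2+a_v^4\,(e^{|v-x|^2}-1)}{a_x^2+\theta}.$$
Since $|a_v-a_x|\le\sqrt\theta$, we have
$$(a_v^2-a_x^2)^2\le\theta(2a_x+\sqrt\theta)^2\le5\theta(a_x^2+\theta),\qquad a_v^2\le2(a_x^2+\theta).$$
Also $e^{\eta^2}-1\le2\eta^2$. The integral is thus at most $5\theta+4\eta^2a_v^2$. Summing over $\mathcal P$ gives (5). ∎

The right side of (5) does not involve the query. This is why the encoder can control it by conditioning on $G$.

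**Lemma 8.** *If $(V,Q)$ is near and $\Pi$ is good, then $\int p^2/\rho\le4e^{214q\eta^2}$.*

*Proof.* Before projection, sending each point to a nearest point gives three maps:

- $V_0\to Q$, with displacement at most $1$;
- $Q_0\to V_0$, with displacement at most $3$;
- $V_0\to Q_0$, with displacement at most $7$.

The first two are injective, by the separation of $V_0$ and $Q_0$. After applying $F$, all displacements are at most $7\cdot2\cdot32\sqrt d/c=\eta$.

*Case $\eta\ge1$.* By (4), the conditioning event has probability at least $1/2$. Hence $p\le2p_0$, where $p_0$ is the unconditioned density. Also $\rho\ge2^{-q}\rho'$, where $\rho'$ is the reference density given that the chosen subset is the image of the first injection.

The densities $p_0$ and $\rho'$ are averages, over the same orderings, of products of Gaussians with paired centers. Joint convexity of $(s,t)\mapsto s^2/t$ gives $\int p_0^2/\rho'\le e^{q\eta^2}$. Thus $\int p^2/\rho\le4\cdot2^qe^{q\eta^2}\le4e^{2q\eta^2}$.

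*Case $\eta<1$.* A Poisson process of integrable intensity $f$ has density $e^{-\int f}\prod_if(y_i)$ with respect to $\sum_{k\ge0}\mathrm{Leb}^k/k!$. Let $R_t$ be the ratio of the two conditional densities in round $t$, and put
$$K_t=\int\frac{(f_{Y_{t-1}}-g_{Y_{t-1}})^2}{g_{Y_{t-1}}}.$$
Summing the exponential series gives $\mathbb E_{p_0}[R_t\mid\text{earlier rounds}]=e^{K_t}$. Consequently $\mathbb E_{p_0}\prod_tR_te^{-K_t}=1$.

The second and third maps above satisfy the hypothesis of Lemma 7. On $G$, that lemma gives
$$\sum_tK_t\le22\theta qd+192q\eta^2=214q\eta^2 .$$
Using Lemma 6,
$$\int\frac{p^2}{\rho}=\frac{\mathbb E_{p_0}\big[\mathbf 1_G\prod_tR_t\big]}{p_0(G)^2}\le4e^{214q\eta^2}.\qquad∎$$

**Theorem 9.** *For $c\ge192$, we have $B^\star=O\big(\log(1/\delta)+(q/c^2)\log(q/\delta)\big)$.*

*Proof.* The size follows from Lemma 5, because $\eta^2=O(d/c^2)$. The matrix $\Pi$ fails to be good with probability at most $\delta/4$. Assume that it is good.

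For a near pair, $\mathit{Haus}(V_0,Q)\le3$, so $\mathit{Haus}(A,F(Q))\le192\sqrt d/c\le\sqrt d$. By Lemmas 5 and 8, the decoder obtains $Y$ with probability at least $1-3\delta/4$. It then accepts, since $\mathit{Haus}(Y,A)\le3\sqrt d$.

For a far pair, $\mathit{Haus}(V_0,Q)>c-2\ge c/2$, so $\mathit{Haus}(A,F(Q))>8\sqrt d$. The encoder's set then satisfies $\mathit{Haus}(Y,F(Q))>5\sqrt d$. Acceptance requires a wrong decoded value, which has probability at most $\delta/4$. ∎

The decoder searches a list of exponential length, so this theorem is a bound on space only.

## 6. Lower Bounds

### 6.1 A Hidden Word Game

Fix integers $J,\ell\ge1$ and $U\ge\ell/\delta$. An encoder holds independent uniform words $\sigma_1,\dots,\sigma_J\in[U]^\ell$, one for each *slot*, and sends a message $M$ of $B$ bits. The decoder receives $M$, the shared randomness, and the following:

- a target slot $t$;
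- for each $s\ne t$, a word $\tau_s$ that differs from $\sigma_s$ in at most one position;
- a pair $(\omega,\omega')$ consisting of $\sigma_t$ and one other word, in unknown order.

It must say which word of the pair is $\sigma_t$. We require error at most $\delta$, over the shared randomness, on every input in which $\omega$ and $\omega'$ differ in all positions.

**Lemma 10.** *Every such protocol has $B\ge J\log(1/\delta)/(8\ell)$.*

*Proof.* For each slot $s$, choose an independent uniform position. Let $E_s$ consist of this position and the remaining letters of $\sigma_s$. Form $\tau_s$ by writing the letter $1$ in the erased position. Let $\mathcal R$ be the shared randomness. For a fixed $t$, put $W=((E_s)_{s\ne t},\mathcal R)$ and $Z=(M,W)$.

*One slot.* Let $\sigma'$ be a fresh uniform word. It agrees with $\sigma_t$ in some position with probability at most $\ell/U\le\delta$. The decoder therefore distinguishes $(Z,\sigma_t,\sigma')$ from $(Z,\sigma',\sigma_t)$ with error at most $2\delta$ under each law.

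Consider the Hellinger affinity $\int\sqrt{dP\,dP'}$ of these two laws. Applying Cauchy–Schwarz on each of the two decision regions shows that it is at most $2\sqrt{2\delta}$.

Let $\mu$ be the uniform law on words, and let $\mu_Z$ be the law of $\sigma_t$ given $Z$. The same affinity equals
$$\mathbb E_Z\Big(\sum_\omega\sqrt{\mu_Z(\omega)\mu(\omega)}\Big)^2\ \ge\ \mathbb E_Z\,2^{-\mathrm{KL}(\mu_Z\|\mu)}\ \ge\ 2^{-I(Z;\sigma_t)},$$
by two applications of Jensen's inequality. Since $W$ is independent of $\sigma_t$ and $\delta\le1/16$,
$$I(M;\sigma_t\mid W)=I(Z;\sigma_t)\ge\tfrac12\log\tfrac1{8\delta}\ge\tfrac18\log\tfrac1\delta. \tag{6}$$

*All slots.* The letters of $\sigma_t$ are independent given $W$. The chain rule gives
$$I(M;\sigma_t\mid W)\le\sum_{k=1}^{\ell}I(M;\sigma_{t,k}\mid\sigma_{t,-k},W)=\ell\, I(M;\sigma_t\mid E,\mathcal R),$$
where $E=(E_1,\dots,E_J)$. The words are independent given $(E,\mathcal R)$, so
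$$\sum_tI(M;\sigma_t\mid E,\mathcal R)\le I(M;\sigma_1,\dots,\sigma_J\mid E,\mathcal R)\le B .$$
Combining these inequalities with (6) proves the lemma. ∎

### 6.2 Hard Vector Sets

**Theorem 11.** *For every $\xi\in(0,1]$:*

1. *If $c<\sqrt5$, then $B^\star=\Omega(m(c-1)^{-2}\log(1/\delta))$, already for $q=2$.*
2. *If $c\le1+\sqrt2-\xi$, then $B^\star=\Omega(\xi^2\min\{m,q^2\}\log(1/\delta))$.*
3. *For every $c>1$, we have $B^\star=\Omega((1+q/c^2)\log(1/\delta))$.*

*Proof.* In each case we use a sketch to solve the game. All vectors $e$ with distinct subscripts are orthonormal. For a slot $s$ and a word $\sigma$, put
$$u_s(\sigma)=\ell^{-1/2}\sum_{k=1}^\ell e_{s,k,\sigma_k}.$$
These are unit vectors. Two of them are orthogonal if their slots differ, or if their words differ in all positions. Changing one letter moves $u_s(\sigma)$ by $\sqrt{2/\ell}$.

*Case 1.* Let $b$ be the largest integer with $4/\sqrt b>5(1-c^{-2})$. Since $c<\sqrt5$, we have $b\ge1$. Since $1-c^{-2}\le2(c-1)$, we also have $b=\Omega((c-1)^{-2})$.

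Take $\ell=1$, and divide $J=mb$ slots into $m$ groups of size $b$. For each group, $V$ contains the unit vector $b^{-1/2}\sum_su_s(\sigma_s)$, summed over that group. Put
$$Q=\{0,\ 2u_t(\omega)\},\qquad r^2=5-4/\sqrt b .$$
Then $r\ge1$ and $cr<\sqrt5$.

If $\omega=\sigma_t$, then $2u_t(\omega)$ is at distance $r$ from the vector of its group. The origin is at distance $1$ from every point of $V$, so the pair is near. Otherwise $2u_t(\omega)$ is at distance $\sqrt5$ from every point of $V$, and the pair is far. Lemma 10 gives the bound.

*Case 2.* Take $\ell=\lceil12/\xi^2\rceil$ and $r=1+\sqrt{2/\ell}$, so that $cr<1+\sqrt2$. Let $b=\min\{\lfloor(q+1)/2\rfloor,\lfloor\sqrt m\rfloor\}$, and divide $J=b^2$ slots into $b$ groups of size $b$. Group $i$ has center $z_i=4e_i$. The set $V$ contains $z_i+u_s(\sigma_s)$ for every slot $s$ of every group $i$.

Suppose $t$ lies in group $i$. The decoder sets $\tau_t=\omega'$ and $v=z_i+u_t(\omega)$. For each slot $s$ of that group, it forms
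$$w_s=z_i+u_s(\tau_s),\qquad x_s=w_s+\frac{w_s-v}{\sqrt2}.$$
Since $|w_s-v|=\sqrt2$, we have $|x_s-w_s|=1$ and $|x_s-v|=1+\sqrt2$. The query consists of these $b$ points and the $b-1$ other group centers, so $|Q|\le q$.

If $\omega'=\sigma_t$, each stored point of group $i$ is within $r$ of its own $x_s$. Every other stored point is at distance $1$ from its group center. These pairs also account for every query point, so $\mathit{Haus}(V,Q)\le r$.

If $\omega=\sigma_t$, then $v\in V$ and $\operatorname{dist}(v,Q)=1+\sqrt2>cr$. Lemma 10 applies with $J=\Omega(\min\{m,q^2\})$.

*Case 3.* Take $J=q$, $\ell=\lfloor c^2\rfloor+1$ and $r=\sqrt{2/\ell}$. Put
$$V=\{u_s(\sigma_s):s\le q\},\qquad Q=\{u_s(\tau_s):s\ne t\}\cup\{u_t(\omega)\}.$$
If $\omega=\sigma_t$, the pair is near. Otherwise $u_t(\omega)$ is at distance $\sqrt2>cr$ from all of $V$. This gives $\Omega(qc^{-2}\log(1/\delta))$.

Finally, take $J=\ell=1$, the singletons $\{u_1(\sigma_1)\}$ and $\{u_1(\omega)\}$, and $r=1/c$. This gives $\Omega(\log(1/\delta))$. ∎

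For fixed $c$, these instances need neither a large dimension nor unnormalized vectors. They use polynomially many points in $m/\delta$, and their gaps have slack depending only on $c$. A Johnson–Lindenstrauss map therefore places them in dimension $O_c(\log(m/\delta))$. For small $\zeta$, the map $x\mapsto(\zeta x,\sqrt{1-\zeta^2|x|^2})$ then places them on the unit sphere, as assumed in [1], with a rescaled radius.

### 6.3 Combining the Bounds

**Theorem 12.** *Let $2\le q\le m$ and $0<\delta\le1/16$. Let $c>1$ be at distance at least $\xi>0$ from both $\sqrt5$ and $1+\sqrt2$. Then*
$$\Omega_\xi\Big(\Big(1+\frac N{(c-1)^2}\Big)\log\frac1\delta\Big)\ \le\ B^\star\ \le\ O_\xi\Big(\Big(1+\frac N{(c-1)^2}\Big)\log\frac N\delta\Big).$$
*The bounds match up to a factor depending only on $\xi$ whenever $\delta\le1/N$.*

*Proof.* We may assume $\xi\le1$. Use Theorem 4 for $c<192$, Theorem 9 for $c\ge192$, and Theorem 11 for the lower bound. ∎

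Small error probabilities arise naturally in search, because one query is compared with many sets. A *range index* for $n$ sets returns, for each fixed query and with probability at least $1-\delta$, a list containing every set within distance $r$ and no set beyond $cr$.

**Corollary 13.** *Under the assumptions of Theorem 12, there is a range index of $O_\xi\big(n(1+N/(c-1)^2)\log(nN/\delta)\big)$ bits. For $c<\sqrt5$, every range index needs $\Omega\big(nm(c-1)^{-2}\log(n/\delta)\big)$ bits in the worst case, even if it encodes the sets jointly and $q=2$.*

*Proof.* For the upper bound, sketch each set with error $\delta/n$.

For the lower bound, take $n$ independent sets from case 1 of Theorem 11, using the same basis vectors and $U\ge\max\{16n,1/\delta\}$. Let $\sigma^i_s$ be the letter of set $i$ in slot $s$, and let $M$ be the index, of $B$ bits. The only correct answer to the query for $(s,\omega)$ is $\{i:\sigma^i_s=\omega\}$. Lemma 10, with $nJ$ slots, gives $B\ge\frac18nJ\log(1/\delta)$.

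Now fix $s$. For $\omega=\sigma_s^i$, the output is $\{i\}$ with probability at least $1-\delta-n/U\ge7/8$. Let $\beta_i$ be the probability of that output for an independent uniform $\omega$, so that $\sum_i\beta_i\le1$. Data processing for relative entropy gives
$$I(M;\sigma_s^i\mid\mathcal R)\ge\tfrac78\log(1/\beta_i)-1 .$$
Summing over the independent letters and using convexity yields $B\ge nJ(\frac78\log n-1)$. The two bounds together prove the claim, since $J=\Omega(m(c-1)^{-2})$. ∎

## 7. Conclusions

We determined the size of high-probability Hausdorff sketches up to constant factors, for ratios bounded away from two critical values. Below $\sqrt5$, a logarithmic-length code for every stored vector, as in BioVSS, is the right amount of storage. No fixed-length set summary, including a Bloom filter, can guarantee such a ratio for all set sizes. Above $\sqrt5$, at most $O_c(q^2)$ codes are needed, and above $1+\sqrt2$ only $O_c(q)$. Larger ratios save a further factor of order $c^2$, until $\Theta(\log(1/\delta))$ bits remain.

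Three questions are left open: the behavior at the critical ratios, the factor $\log N$ between our bounds at constant error, and efficient decoding for SoftNet.
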